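# Unconstrained Submodular Maximization with Modular Costs: A Short Proof of the ROI-Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a non-negative, monotone, submodular function on a finite set $V$, and let $c$ be a modular function with positive element costs. Jin et al. (PVLDB 2021) showed that the output $S^\circ$ of ROI-Greedy satisfies

$$f(S^\circ)-c(S^\circ)\ \ge\ f(S)-c(S)-c(S)\ln\frac{f(S)}{c(S)}$$

for every non-empty $S$ with $f(S)\ge c(S)$. Their statement omits this condition on $S$, but cannot hold without it.

This paper proves the guarantee in three displayed inequalities. We interrupt the algorithm once no element has a return on investment above $1/t$, apply the stopping condition there, and integrate over $t$. The proof needs no recurrence, no case analysis, and no splitting of elements. It also gives the stronger lower bound $\int_0^1\max_{S}\big(f(S)-c(S)/t\big)\,dt$.

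## 1 INTRODUCTION

A function $f:2^V\to\mathbb R$ on a finite set $V$ is *submodular* if

$$f(A\cup\{u\})-f(A)\ \ge\ f(B\cup\{u\})-f(B)\qquad\text{for all }A\subseteq B\subseteq V,\ u\in V\setminus B.$$

We consider *unconstrained submodular maximization with modular costs (USM-MC)*, in which:

- the revenue $f$ is non-negative, monotone, and submodular;
- every $u\in V$ has a cost $c_u>0$, and $c(S)=\sum_{u\in S}c_u$;
- the goal is a set of large *profit* $f(S)-c(S)$.

ROI-Greedy keeps adding the element with the best *return on investment (ROI)*, meaning marginal revenue divided by cost, while that ROI exceeds 1. The main theorem of Jin et al. [6] says that its output $S^\circ$ satisfies

$$f(S^\circ)-c(S^\circ)\ \ge\ f(S)-c(S)-c(S)\ln\frac{f(S)}{c(S)}\tag{1}$$

for every non-empty $S$ with $f(S)\ge c(S)$.

**Motivation.** The proof in [6] takes three lemmas and nested cases. A shorter argument, which we attribute to Feige et al. [4], integrates over accumulated revenue (Section 2.2). Both arguments cut the run at a point determined by $S$. Both must therefore deal with a run that might end before this point, and with an element that straddles it.

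**Contributions.** We cut the run by ROI instead. A threshold on ROI always falls between two steps, and the algorithm's stopping rule guarantees that the threshold is reached. Our results, all for USM-MC as defined above, are as follows.

- We give a short, self-contained proof of Eq. (1) (Section 3.2).
- The same proof bounds the profit from below by $\int_0^1\max_S(f(S)-c(S)/t)\,dt$. This implies Eq. (1) and is strictly stronger on some instances.
- We show that the tightness theorem of [6], as stated there, follows from a one-element instance. We also show that Eq. (1) is tight for ROI-Greedy at every ratio $f(S)/c(S)>1$ (Section 3.3).

## 2 UNCONSTRAINED SUBMODULAR MAXIMIZATION WITH MODULAR COSTS

### 2.1 Problem Definition and Notations

Write $\Delta(u\mid A)=f(A\cup\{u\})-f(A)$, which is zero for $u\in A$. The ROI of $u$ at $A$ is $\Delta(u\mid A)/c_u$. We let $S^*$ denote a set of maximum profit. We do not assume $f(\emptyset)=0$.

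Theorem 1 of [6] is printed with a maximum over all $S\subseteq V$. The logarithm is undefined for $S=\emptyset$, and the next example shows why we also need $f(S)\ge c(S)$.

**Example 1.** Let $V=\{u\}$, $f(\emptyset)=0$, $f(V)=1$, and $c_u=e$. For $S=V$, the right side of Eq. (1) is $1-e+e=1$, yet no set has positive profit. □

The condition is thus a necessary correction. It always holds for $S^*$, because $f(S^*)-c(S^*)\ge f(\emptyset)\ge0$.

### 2.2 State of the Art

We know of two approaches to Eq. (1). Below, $F=f(S)$, $C=c(S)$, and $S_i$ is the algorithm's set after $i$ insertions.

**Counting by cost [6, 11].** Jin et al. bound each marginal gain from below and solve the resulting recurrence as a product, which they estimate with the AM–GM inequality. They then distinguish whether the total cost reaches $C\ln(F/C)$. A further lemma, with two cases of its own, handles the element that crosses this level. Zhu et al. [11] follow the same plan for weakly submodular functions.

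**Counting by revenue [4].** The earlier *greedy-rate* algorithm of Feige et al. is the same algorithm as ROI-Greedy, as Deng et al. [3] point out. We recall that Feige et al. obtain the same logarithmic bound for submodular facility location by the following argument. Our account is from memory and has not been checked against their text. Take $f(\emptyset)=0$.

1. Average over the elements of $S$ to show that the best ROI at $S_i$ is at least $(F-f(S_i))/C$.
2. Deduce that the run does not end before its revenue reaches $F-C$.
3. Spread the profit of each step evenly over the revenue interval that it covers. Extend the bound of Step 1 from the left endpoint to the interior, so that profit accrues at rate at least $1-C/(F-y)$ at revenue level $y\le F-C$.
4. Cut the run at revenue $F-C$, in general inside a step, discard the rest, and integrate the rate.

This is the simplest earlier proof known to us.

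## 3 ROI-Greedy

Section 3.1 states the algorithm and its guarantees, Section 3.2 proves them, and Section 3.3 discusses tightness.

### 3.1 The Algorithm

**Algorithm 1: ROI-Greedy [6]**

1. Set $S_0=\emptyset$.
2. For $i=1,2,\dots$, as long as some element has ROI greater than 1 at $S_{i-1}$, choose an element $v_i$ of largest ROI at $S_{i-1}$ and set $S_i=S_{i-1}\cup\{v_i\}$.
3. Return the last set, $S^\circ=S_k$.

Ties are broken arbitrarily. We write $\Delta_i=\Delta(v_i\mid S_{i-1})$, so that $\Delta_i>c_{v_i}$.

**Theorem 1** ([6, Theorem 1]). *For every non-empty $S\subseteq V$ with $f(S)\ge c(S)$,*

$$f(S^\circ)-c(S^\circ)\ \ge\ f(S)-c(S)-c(S)\ln\frac{f(S)}{c(S)}.$$

Taking $S=S^*$ gives the guarantee against the optimum.

**Corollary 1.** *If $S^*\ne\emptyset$, then $f(S^\circ)-c(S^\circ)\ge f(S^*)-c(S^*)-c(S^*)\ln\frac{f(S^*)}{c(S^*)}$.*

If $S^*=\emptyset$, then $S^\circ$ is optimal, since every insertion raises the profit.

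The proof of Theorem 1 also establishes the following, with no condition on $S$.

**Theorem 2.** *We have*

$$f(S^\circ)-c(S^\circ)\ \ge\ \int_0^1\max_{S\subseteq V}\Big(f(S)-\frac{c(S)}{t}\Big)\,dt,\tag{2}$$

*and, for every $S\subseteq V$ and every $\theta\in(0,1]$,*

$$f(S^\circ)-c(S^\circ)\ \ge\ (1-\theta)f(S)-c(S)\ln\frac1\theta.\tag{3}$$

**Comparison of Guarantees.** Eq. (2) lets the competing set change with $t$. Let $\varphi(x)=x-1-\ln x$, and consider two unit-cost elements with additive revenues $1<a<b$. Eq. (2) gives $\varphi(a)+\varphi(b)$, whereas Theorem 1 gives $\max\{\varphi(a),\varphi(b),2\varphi(\frac{a+b}2)\}$. The latter is smaller, as $\varphi$ is positive and strictly convex on $(1,\infty)$.

### 3.2 Proof of Theorems 1 and 2

For $t\in(0,1]$, let $S(t)$ be the first of the sets $S_0,\dots,S_k$ at which no element has ROI above $1/t$. It exists, because $S_k$ is such a set. By monotonicity and submodularity, every $S\subseteq V$ satisfies

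$$f(S)\ \le\ f(S\cup S(t))\ \le\ f(S(t))+\sum_{u\in S}\Delta(u\mid S(t))\ \le\ f(S(t))+\frac{c(S)}{t}.\tag{4}$$

If $v_i\in S(t)$, then the largest ROI at $S_{i-1}$ is above $1/t$, that is, $t>c_{v_i}/\Delta_i$. So the term $\Delta_i$ appears in the step function $f(S(t))=f(\emptyset)+\sum_{i:\,v_i\in S(t)}\Delta_i$ only for $t\in(c_{v_i}/\Delta_i,\,1]$. Hence

$$\int_0^1 f(S(t))\,dt\ \le\ f(\emptyset)+\sum_{i=1}^k\Delta_i\Big(1-\frac{c_{v_i}}{\Delta_i}\Big)\ =\ f(S^\circ)-c(S^\circ).\tag{5}$$

Since $f\ge0$, Eqs. (5) and (4) give, for any $\theta\in(0,1]$,

$$f(S^\circ)-c(S^\circ)\ \ge\ \int_\theta^1\Big(f(S)-\frac{c(S)}t\Big)dt\ =\ (1-\theta)f(S)-c(S)\ln\frac1\theta .$$

This is Eq. (3), and $\theta=c(S)/f(S)$ gives Theorem 1. Using the best $S$ for each $t$ in Eq. (4) gives Eq. (2). □

**Comparison of Proofs.** The revenue argument of Section 2.2 and our proof measure the same area, sliced in perpendicular directions. The saving comes from this choice of direction.

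- Eq. (4) is a plain sum of stopping conditions. It replaces both the averaging in Step 1 and the bound on the length of the run in Step 2.
- Each $S(t)$ is a set that the algorithm actually builds. The interpolation in Step 3 and the cut inside a step in Step 4 are no longer needed.
- Eq. (5) does not mention $S$. One accounting of the run serves all competing sets, which is why Eq. (2) takes no extra work.

### 3.3 Tightness of Approximation

Part (a) below is Theorem 2 of [6], without its assumptions of polynomial time and $\mathrm P\ne\mathrm{NP}$. The proof is in the appendix.

**Theorem 3.**

*(a) For any $\epsilon>0$, no algorithm achieves, on every instance with $S^*\neq\emptyset$, a profit of at least $(1+\epsilon)\big(f(S^*)-c(S^*)-c(S^*)\ln\frac{f(S^*)}{c(S^*)}\big)$.*

*(b) For any $x>1$ and $\epsilon>0$, there is an instance with $f(S^*)=x$ and $c(S^*)=1$ on which ROI-Greedy has profit at most $x-1-\ln x+\epsilon$.*

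Part (a) holds simply because the requested profit can exceed the optimum. Computational hardness at a fixed ratio $f(S^*)/c(S^*)$ is a different statement, which we do not prove here.

## 4 PROFIT MAXIMIZATION

For viral marketing, Jin et al. run ROI-Greedy on a sampled estimate $\hat f$ of the revenue. It may happen that $\hat f(S^*)<c(S^*)$, in which case Theorem 1 does not apply to $S^*$. Eq. (3) still applies, and it directly gives the inequality that they need [6, Eq. (28)].

**Corollary 2.** *Let $S^*\ne\emptyset$ be optimal for $f-c$, and let $\epsilon\in[0,1]$. Let $\hat f$ be non-negative, monotone, and submodular, with $\hat f(S^*)\ge(1-\epsilon)f(S^*)$. Then the output $\hat S$ of ROI-Greedy on $(\hat f,c)$ satisfies*

$$\hat f(\hat S)-c(\hat S)\ \ge\ (1-\epsilon)f(S^*)-c(S^*)-c(S^*)\ln\frac{f(S^*)}{c(S^*)}.$$

*Proof.* Apply Eq. (3) to $\hat f$ with $S=S^*$ and $\theta=c(S^*)/f(S^*)$. Then use

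$$(1-\theta)\hat f(S^*)\ \ge\ (1-\epsilon)\big(f(S^*)-c(S^*)\big)\ \ge\ (1-\epsilon)f(S^*)-c(S^*).\qquad\square$$

## 5 OTHER RELATED WORK

The ingredients of our proof are classical. Eq. (4) applies the standard submodular upper bound of Nemhauser et al. [9]. Taking a weighted sum of such bounds over the greedy prefixes is the idea of dual fitting, used by Wolsey [10] for submodular cover and by Chakrabarty and Cote [2] for a cardinality constraint. Eq. (5) is a form of the envelope identity familiar from Myerson's auction theory [8], in which profit is the integral of quantity over price. Our contribution is to combine Eqs. (4) and (5) with a uniform threshold $t$, which we have not seen done for this problem.

Kulik et al. [7] analyze the same greedy order under a knapsack constraint, by interpolating revenue as a function of cost. We also recall that Feige et al. [4] refine the logarithmic bound element by element, so we do not claim to be the first to improve on Theorem 1.

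With $\theta=e^{-\beta}$, Eq. (3) reads $f(S^\circ)-c(S^\circ)\ge(1-e^{-\beta})f(S)-\beta c(S)$ for all $\beta\ge0$. Harshaw et al. [5] obtain the case $\beta=1$ with a distorted greedy algorithm. Deng et al. [3] extend that analysis to all $\beta\in[0,1]$, up to a lower-order term. Bodek and Feldman [1] show that, in the value oracle model, no polynomial-time algorithm improves the coefficient $1-e^{-\beta}$ by a positive constant.

## 6 CONCLUSIONS

The guarantee of ROI-Greedy is its stopping condition, integrated over all thresholds. Stopping at ROI $1/t$ secures revenue $f(S)-c(S)/t$, and the average of these revenues is at most the final profit. The logarithm in the guarantee is the integral of $1/t$.

## APPENDIX

**Proof of Theorem 3.** (a) Take $V=\{u\}$, $f(\emptyset)=0$, $f(V)=x>1$, and $c_u=1$. The optimal profit is $x-1$, which is less than $(1+\epsilon)(x-1-\ln x)$ for large $x$.

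(b) Fix an integer $m\ge1$ and let $q=x^{-1/m}$. The elements are the following intervals:

- $o=(0,x]$, of cost $1$;
- $u_i=(xq^i,\,xq^{i-1}]$ for $i=1,\dots,m$, each of cost $q(1-q)$.

Let $f(S)$ be the length of the union of the intervals in $S$. This function is non-negative, monotone, and submodular. The intervals $u_i$ partition $(1,x]$, so $S^*=\{o\}$ is the unique optimum.

Suppose that exactly $u_1,\dots,u_{i-1}$ have been chosen, where $i\le m$. Then $o$ has ROI $xq^{i-1}$, and $u_j$ has ROI $xq^{j-2}$ for each $j\ge i$. The largest of these belongs to $u_i$ and exceeds 1. The algorithm therefore chooses $u_1,\dots,u_m$ in order. It then stops, because $o$ has ROI $xq^m=1$. Its profit is $x-1-mq(1-q)$, which tends to $x-1-\ln x$ as $m\to\infty$. □

## REFERENCES

[1] K. Bodek and M. Feldman. 2022. Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. arXiv:2204.03412.

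[2] D. Chakrabarty and L. Cote. 2023. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808.

[3] Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo. 2024. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513.

[4] U. Feige, N. Immorlica, V. S. Mirrokni, and H. Nazerzadeh. 2009. PASS approximation: A framework for analyzing and designing heuristics. In *APPROX-RANDOM*. Also MSR-TR-2009-130.

[5] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. 2019. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*. 2634–2643.

[6] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. 2021. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *PVLDB* 14, 10, 1756–1768.

[7] A. Kulik, R. Schwartz, and H. Shachnai. 2021. A refined analysis of submodular greedy. arXiv:2102.12879.

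[8] R. B. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research* 6, 1, 58–73.

[9] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14, 1, 265–294.

[10] L. A. Wolsey. 1982. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 4, 385–393.

[11] Y. Zhu, S. Basu, and A. Pavan. 2024. Regularized unconstrained weakly submodular maximization. arXiv:2408.04620.
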